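# Lower and Upper Bounds for Discovering Linkage of High Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linkage graph of a function on $\{0,1\}^n$ records which sets of bits interact. For a sum of $m$ general subfunctions of $k$ bits each, the known bounds on the number of evaluations needed to find this hypergraph are exponential in $k$. We show that, for moderately overlapping supports, the exponential factor is caused by a set of fitness values of measure zero. Outside this set, $\tilde O(km^{1+1/\log_2(1/\gamma)})$ evaluations suffice whenever any two supports share at most a fraction $\gamma$ of their bits. For polynomially many random supports, the complexity is $km^{1+o(1)}$ when $k=o(n)$, is polynomial when $n-k=\Omega(n)$, and is superpolynomial when $n-k=o(n)$. For nonadaptive algorithms and $\log^6 n\le k\le n-\Omega(n)$, it is $km^c$ up to logarithmic factors, where $c=\log(1+n/k)/\log(n/k)$. The Walsh coefficients of the same functions require $2^k$ evaluations, so linkage discovery is exponentially easier than Walsh analysis. The algorithms apply to NK landscapes and, with no exceptional set, to analytic functions of real variables.**

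***Index Terms*—Black box scenario, group perturbation, linkage discovery, NK landscapes, overlapping subfunctions, query complexity.**

## I. Introduction

### A. Linkage of High Order

Many evolutionary algorithms try to learn how a fitness function splits into subfunctions. The theory of this task has concentrated on subfunctions of few bits. Heckendorn and Wright [2] gave the hyperedge-candidate-based algorithm (HCA). Choi, Jung, and Moon [1] analyzed it in the worst case and on random models, proved the first lower bound, and proposed group perturbation as a way forward. For constant order $k$, they also observed that their bounds hold equally for finding all Walsh coefficients.

In many problems the order is not constant. An NK landscape [3] may have subfunctions of any order, and large-scale continuous problems have large overlapping components [4]. A subfunction of order $k$ has $2^k$ parameters, whereas its support has only $k$ elements. This paper asks whether the supports can be found without paying for the parameters, and at what cost.

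### B. Linkage Discovery in the Black Box Scenario

We use the definitions of [1]. A nonempty set $H\subseteq[n]$ is a *hyperedge* of the *linkage graph* $G_f$ if every expression $f=\sum_i f_i$ has a summand that depends on all bits of $H$. Write
$$f(x)=\sum_{H\subseteq[n]}a_H\prod_{v\in H}x_v .$$
The hyperedges are exactly the nonempty subsets of the sets $H$ with $a_H\ne0$. Indeed, this expansion is one such expression, and in any other, each nonzero monomial occurs in some summand.

To *find* $G_f$ is to list its maximal hyperedges. An algorithm may be randomized, receives exact values of $f$, and must succeed with probability at least $2/3$. It is *nonadaptive* if it chooses all its strings before seeing any value.

For unrestricted values, exponential cost is unavoidable. If each of $m$ subfunctions is the indicator of one random string on its $k$ bits, then $q$ evaluations all return zero with probability at least $1-qm2^{-k}$. Such functions are degenerate in the following sense.

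*Definition:* A function $f$ is *generic* if distinct collections of hyperedges have distinct sums of coefficients $a_H$.

Fix any supports $S_1,\dots,S_m$ and let $f=\sum_i f_i(x_{S_i})$. The linear map from the tables of the $f_i$ to the coefficients of the subsets of the $S_i$ is onto. Hence, for all tables outside a finite union of hyperplanes, $f$ is generic and its hyperedges are the nonempty subsets of the $S_i$. This holds with probability one for NK landscapes, and for arbitrary tables after an arbitrarily small Gaussian perturbation.

Logarithms are to base 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(mn)$. An event holds *almost always* if its probability tends to one as $n\to\infty$.

### C. Contributions: Arbitrary Case

Let $\mathcal G(n,m,k,\rho,\gamma)$ be the class of generic functions on $\{0,1\}^n$ such that:

- there are at most $m$ maximal hyperedges;
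- their orders lie between the positive integer $k/\rho$ and $k$;
- $|S\cap S'|\le\gamma|S|$ for any two distinct maximal hyperedges $S,S'$.

Here $0<\gamma<1$. Several statements use the following condition, in which $0<a\le b$ are constants:
$$n^a\le m\le n^b,\qquad k\to\infty,\qquad n-k\to\infty. \tag{1}$$

*Theorem 1:*

a) Fix $\gamma$, assume (1), and let $k\le\lfloor(\gamma-1/\log n)n\rfloor$. Every algorithm for $\mathcal G(n,m,k,1,\gamma)$ needs $\tilde\Omega(km)$ evaluations. For the largest such $k$, it also needs $\tilde\Omega(km^{1/\log(1/\gamma)})$ evaluations.

b) If the orders are unrestricted, then for infinitely many $n$, $n^{\Omega(\log n)}$ evaluations are needed even when $m\le n^3$ and $\gamma=9/10$.

*Theorem 2:* Let $t=\lceil\log(2m)/\log(1/\gamma)\rceil$. The linkage graph of any $f\in\mathcal G(n,m,k,\rho,\gamma)$ can be found with
$$O\big((2\rho)^t\,m\,(k+t)\,t\log(2m)\log n\big)$$
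evaluations, in time polynomial in this number and $n$. For $\rho=1$ and $\gamma$ bounded away from 1, the bound is $\tilde O(km^{1+1/\log(1/\gamma)})$.

Thus, for fixed $\rho$ and $\gamma$, the cost is polynomial in $m$ and linear in $k$. For example, supports of equal order that share at most half of their bits are found with $\tilde O(km^2)$ evaluations, whatever $k$ is. By Theorem 1 a), the exponent of $m$ is asymptotically optimal both as $\gamma\to0$ and as $\gamma\to1$. In the setting of Theorem 1 b), Theorem 2 gives the matching bound $n^{O(\log n)}$.

### D. Contributions: Random Models

We take the uniform density model with replacement from [1]. The supports $S_1,\dots,S_m$ are independent uniform $k$-subsets of $[n]$. An adversary then chooses any generic function with these maximal hyperedges. The success probability is over the supports and the coins of the algorithm, and it must be at least $2/3$ against every adversary. Under (1) the supports are almost always distinct, so the results also hold without replacement.

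Let $Q$ be the least sufficient number of evaluations, and let $Q_{\rm na}$ be the same quantity for nonadaptive algorithms.

*Theorem 3:* Assume (1).

a) If $k=o(n)$, then $Q=km^{1+o(1)}$. If $\log^6n\le k\le n/\log n$, then $Q=\tilde\Theta(km)$.

b) $Q$ is polynomial in $n$ if $n-k=\Omega(n)$, and superpolynomial if $n-k=o(n)$.

*Theorem 4:* Assume (1) and $\log^6n\le k\le(1-\delta)n$ for a constant $\delta>0$. Then
$$Q_{\rm na}=\tilde\Theta\big(k\,m^{c(k/n)}\big),\qquad c(\alpha)=\frac{\log(1+1/\alpha)}{\log(1/\alpha)} .$$
The upper bound is attained in polynomial time.

At $k=n/2$, for instance, $Q_{\rm na}=\tilde\Theta(nm^{\log3})$, while the Walsh coefficients need at least $2^{n/2}$ evaluations.

### E. Organization

Section II reviews earlier work and sets up the linkage test. Sections III and IV prove the lower and upper bounds for the arbitrary case. Section V treats the random models. Section VI concerns Walsh coefficients, real variables, and finite precision. Section VII states what remains open, and the Appendix proves Theorem 1 b).

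## II. Previous Works

### A. Algorithms for Linkage Discovery

For constant $k$, the lower bound $\Omega(m\log n/\log m)$ of [1] was nearly matched by Choi, Jung, and Kim [5] and matched by Bshouty and Mazzawi [6]. For general $k$, a function with $s$ nonzero coefficients can be learned with $O(sk\log n)$ evaluations. This was shown in the Walsh basis by Amrollahi *et al.* [7], and in the monomial basis by Erginbas *et al.* [8] under a noncancellation assumption similar to ours. These methods learn the whole function, and $s\ge2^k-1$ for almost all tables. The bounds of Tyagi and Vybíral [9] for real variables are also at least exponential in the order.

The exponential factor has been avoided for special structures. Bogdanov and Wang [10] learn partitions into nonoverlapping parts. Chakrabarty and Liao [11] learn a hypergraph from its cut function with $O(km\log n)$ queries, provided that hyperedges have at least four vertices and share at most one. Differential grouping has been extended to overlapping components, with experimental validation [4], and overlapping clusters have been recovered from pairwise queries [12]. Knowing which pairs are linked is insufficient here: in the random model, almost always every pair is linked once $mk^2/n^2\gg\log n$.

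Several ingredients below are borrowed. The branching process of Section IV is a form of the Chosen Path method of Christiani and Pagh [13] for similarity search. Binary splitting and random pools are standard in group testing [14], and Kang *et al.* [15] combined pools with subcubes for the sparse Möbius transform. Our pivots are a relative version of the standard monomials of a point set [16]. The effect of unequal orders has a precedent in learning hypergraphs with edge-detecting queries [17].

### B. Linkage Test for Groups

The following test extends the probe of [2] from bits to groups of bits; see also [1], [9]. Let $1_A$ be the indicator string of $A$. For a collection $\mathcal B$ of disjoint nonempty groups of bits and any $P\subseteq[n]$, put
$$\mathfrak L(\mathcal B,P)=\sum_{\mathcal J\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal J|}f\big(1_{P\cup\bigcup\mathcal J}\big).$$
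The *closure* $\operatorname{cl}(\mathcal B)$ is the union of the maximal hyperedges that meet every group of $\mathcal B$.

*Lemma 1:* Let $f$ be generic.

a) For $\mathcal B\ne\emptyset$, $\mathfrak L(\mathcal B,\emptyset)\ne0$ if and only if $\operatorname{cl}(\mathcal B)\ne\emptyset$.

b) $\mathfrak L(\mathcal B,P)\ne\mathfrak L(\mathcal B,\emptyset)$ if and only if $P$ meets $\operatorname{cl}(\mathcal B)$.

*Proof:* Let $E(P)$ consist of the hyperedges $H\subseteq P\cup\bigcup\mathcal B$ that meet $B\setminus P$ for every $B\in\mathcal B$. By inclusion–exclusion, $\mathfrak L(\mathcal B,P)=\sum_{H\in E(P)}a_H$, plus $a_\emptyset$ when $\mathcal B=\emptyset$. Part a) follows from genericity, because hyperedges are closed under taking nonempty subsets.

For b), it suffices to decide when $E(P)=E(\emptyset)$. If $P$ misses the closure, every hyperedge that meets all groups misses $P$, and the two collections agree.

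Otherwise, take a hyperedge $H$ that meets all groups and contains some $v\in P$. Form $T\subseteq H$ from one bit of each group, choosing $v$ if it lies in a group. If $T$ meets $P$, then $T\in E(\emptyset)\setminus E(P)$. If not, then $v$ lies in no group, and $T\cup\{v\}\in E(P)\setminus E(\emptyset)$. □

## III. Lower Bound for Linkage Discovery

The lower bound of [1] counts the possible answers to a query. For generic functions there are infinitely many, so we count dimensions instead.

### A. Pivots

Fix a list $X$ of $q$ strings. Let $\chi_A\in\mathbb R^q$ be the vector of values of $\prod_{v\in A}x_v$ on $X$, and let
$$V(S)=\operatorname{span}\{\chi_A:A\subseteq S\},\qquad w(A)=\sum_{v\in A}2^v .$$
For a subspace $W$, call $A\subseteq S$ a *pivot of $S$ over $W$* if
$$\chi_A\notin W+\operatorname{span}\{\chi_{A'}:A'\subseteq S,\ w(A')<w(A)\}.$$
A pivot remains one if $W$ is made smaller, or if $S$ is replaced by a subset containing $A$.

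*Lemma 2:*

a) $S$ has $\dim(W+V(S))-\dim W$ pivots over $W$.

b) If $B\subseteq T$ and $T$ is a pivot of $S$ over $\sum_lV(R_l\cup B)$, then $T\setminus B$ is a pivot of $S$ over $\sum_lV(R_l)$.

c) The pivots of $S$ over $\{0\}$ form a family of at most $q$ sets that is closed under taking subsets. Every pivot, over any $W$, belongs to this family and has at most $\log q$ bits.

*Proof:* The pivots give the greedy basis of $(W+V(S))/W$, which proves a).

For b), suppose that $\chi_{T\setminus B}$ is a combination of vectors from the $V(R_l)$ and of vectors $\chi_{A'}$ with $A'\subseteq S$ and $w(A')<w(T\setminus B)$. Multiply this relation entrywise by $\chi_B$. The space $V(R_l)$ is mapped into $V(R_l\cup B)$, and $w(A'\cup B)\le w(A')+w(B)<w(T)$. Hence $T$ is not a pivot.

Part c) follows from a) and from b) with the empty sum, since a pivot $T$ has $2^{|T|}$ subsets. □

### B. Hiding the Bits Outside the Pivots

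For a tuple $\mathbf S=(S_1,\dots,S_m)$ and $0<\eta<1$, let $D_\eta(\mathbf S)$ be the law of
$$f(x)=\sum_{i=1}^m\sum_{A\subseteq S_i}\eta^{r(i,A)}\xi_{i,A}\prod_{v\in A}x_v,\qquad r(i,A)=i2^{n+1}+w(A),$$
where the $\xi_{i,A}$ are independent standard Gaussians. With probability one, $f$ is generic and its hyperedges are the nonempty subsets of the $S_i$.

Let $Z_i=Z_i(X)$ be the union of the pivots of $S_i$ over $V(S_1)+\dots+V(S_{i-1})$. By Lemma 2, there are at most $q$ such pivots in all, and so
$$\sum_i|Z_i|\le q\log q. \tag{2}$$

*Lemma 3:* Obtain $\mathbf S'$ from $\mathbf S$ by deleting from $S_i$ some bits outside $Z_i(X)$. The laws of the values of $f$ on $X$ under $D_\eta(\mathbf S)$ and $D_\eta(\mathbf S')$ have total variation distance tending to zero as $\eta\to0$.

*Proof:* Order the pairs $e=(l,A)$ of $\mathbf S$ by $r(e)$, and write $\chi_e=\chi_A$. The pivots form the greedy basis in this order, so every other $\chi_e$ is a combination of earlier pivot vectors. No pivot is lost in passing to $\mathbf S'$. Under either law, therefore, the vector of values is
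$$\sum_{e\text{ pivot}}\eta^{r(e)}(\xi_e+\zeta_e)\chi_e .$$
Each $\zeta_e$ is a combination of the nonpivot Gaussians with coefficients $O(\eta)$. Given $\zeta$, the vector $\xi+\zeta$ is a shifted standard Gaussian, within total variation distance $\|\zeta\|$ of $\xi$. Thus both laws are within $O(\eta)$ of the law with $\zeta=0$. □

Lemma 3 applies to adaptive algorithms. For fixed coins, the event that the algorithm queries exactly $X$ and gives a specified output is determined by the values of $f$ on $X$. There are finitely many lists, so the errors can be summed over $X$, uniformly in the coins.

*Lemma 4:* Assume (1) with $n$ large. Suppose that an algorithm with $q$ evaluations succeeds on the random model with probability at least $0.6$ against every adversary. Then, against $D_\eta$ with $\eta$ small, its list of queries satisfies $\mathrm E|Z_i|\ge k/2$ for every $i$.

*Proof:* Choose $v$ uniformly from $S_i$, and delete it from $S_i$ to get $\mathbf S'$. With probability at least $0.6-o(1)-\mathrm E|Z_i|/k$, the supports are distinct, the output is the graph of $\mathbf S$, and $v\notin Z_i$.

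By Lemma 3, this event has almost the same probability when the algorithm is run on $D_\eta(\mathbf S')$. Given $\mathbf S'$, however, $v$ is uniform over $n-k+1$ bits and independent of that run. At most one value of $v$ makes the supports distinct and the output correct. Hence $\mathrm E|Z_i|/k\ge0.6-o(1)-1/(n-k+1)$. □

### C. Bounds for All Algorithms

We need two facts about the random model under (1). Write $\alpha=k/n$.

*Fact 1:* Almost always, any two supports share at most $(\alpha+1/\log n)k$ bits if $k\ge\log^6n$, and $O(1)$ bits otherwise.

*Proof:* In the first case, Hoeffding's inequality bounds the failure probability of a pair by $\exp(-2k/\log^2n)$. In the second, a pair shares $s=\lceil2b\rceil+1$ bits with probability at most $(k^2/n)^s$. Both bounds are $o(m^{-2})$. □

Let $t^*$ be the largest integer $t\le\log^2n$ with $m\alpha^t\ge\log^4n$.

*Fact 2:* Let $k\ge\log^6n$. A fixed set of $j\le t^*$ bits lies in at least $m\alpha^j/8$ of $S_1,\dots,S_{m-1}$, except with probability $\exp(-\log^4n/32)$.

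*Proof:* The count is binomial with mean at least $(m-1)\alpha^j(1-j^2/k)\ge m\alpha^j/4$. Apply the Chernoff bound. □

*Lemma 5:* Under the hypotheses of Lemma 4, $q\log q\ge km/2$. If $k\ge\log^6n$, then also $q\log q\ge k2^{t^*}/3$.

*Proof:* The first bound follows from (2) and Lemma 4.

There are $\exp(O(\log^3n))$ sets of at most $t^*$ bits. By Fact 2, almost always each of them lies in one of $S_1,\dots,S_{m-1}$. In that case, every pivot contributing to $Z_m$ has more than $t^*$ bits. By Lemma 2 c), each bit of $Z_m$ then lies in at least $2^{t^*}$ pivots of $S_m$ over $\{0\}$, and so $|Z_m|2^{t^*}\le q\log q$. Lemma 4 now gives $k/2\le2^{-t^*}q\log q+o(k)$. □

*Proof of Theorem 1 a):* By Fact 1, the functions of the random model almost always belong to $\mathcal G(n,m,k,1,\gamma)$. Hence Lemma 5 applies and gives the first bound. For the largest $k$, we have $\alpha=\gamma-O(1/\log n)$, and
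$$2^{t^*}\ge\tfrac12(m/\log^4n)^{1/\log(1/\alpha)}=\tilde\Omega(m^{1/\log(1/\gamma)}). \qquad\square$$

## IV. Upper Bound for Linkage Discovery

HCA builds all hyperedges, level by level, up to order $k$. We stop at level $t$ and keep only a random sample of each level. If a sampled hyperedge lies in just one maximal hyperedge $S$, then its closure is $S$.

For a sequence $T$ of bits, possibly with repetitions, let $\operatorname{cl}(T)$ be the closure of its bits taken as singleton groups. By Lemma 1 b), $2^{|T|+1}$ evaluations decide whether a set $P$ meets $\operatorname{cl}(T)$. Depth-first binary splitting therefore lists $P\cap\operatorname{cl}(T)$ at a cost of $O(1+d\log n)$ such tests, where $d$ is the number of bits listed. It can be stopped at any time.

```
repeat ⌈2(t+1) ln(6m)⌉ times
    level 0 consists of the empty sequence;
    for j from 0 to t−1, and each sequence T in level j
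        put each bit into a new set P independently with probability ρ/k;
        for each v in P ∩ cl(T), add (T,v) to level j+1;
    for each sequence T in level t
        list cl(T), giving up if k+1 bits are found;
        if the list is complete, record cl(T);
return the inclusion-minimal recorded sets;
```
Fig. 1. The sampled hyperedge-candidate algorithm.

*Lemma 6:* In one repetition, a given maximal hyperedge $S$ is recorded with probability at least $1/(2t+2)$.

*Proof:* If all entries of $T$ lie in $S$, then $S\subseteq\operatorname{cl}(T)$. Hence the generated sequences over $S$ form the component of the root in the complete $|S|$-ary tree of depth $t$, with each edge kept independently with probability $\rho/k$.

Restrict the entries to $k/\rho$ fixed bits of $S$. This gives a branching process with offspring mean 1 and variance at most 1. The size $N$ of generation $t$ satisfies $\mathrm EN=1$ and $\mathrm EN^2\le t+1$. By the second moment method, level $t$ meets $S^t$ with probability at least $1/(t+1)$.

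Condition on level $t$ meeting $S^t$, and choose $T$ uniformly from the intersection. The law of $T$ is invariant under the automorphisms of the tree, so it is uniform on $S^t$. Its entries therefore all lie in some other maximal hyperedge with probability at most $m\gamma^t\le1/2$. Otherwise, $\operatorname{cl}(T)=S$. □

*Proof of Theorem 2:* By Lemma 6, all maximal hyperedges are recorded with probability at least $5/6$. Every recorded set is a nonempty union of maximal hyperedges, so in that case the output is correct.

At most $mk^j$ sequences of length $j$ lie within a hyperedge, and each is generated with probability $(\rho/k)^j$. Thus level $j$ has expected size at most $m\rho^j$. One repetition makes $O(m\rho^t(k+t)\log n)$ tests on average, each costing at most $2^{t+1}$ evaluations. Stopping at six times the resulting bound on the expected total adds at most $1/6$ to the error. The last assertion follows from $2^t\le2(2m)^{1/\log(1/\gamma)}$. □

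In an NK landscape with random neighborhoods, $m=n$ and $k=K+1$. Each support can be coupled with a uniform $k$-set so that they differ by at most one exchange of bits. Fact 1 and Theorem 2 therefore give $Kn^{1+o(1)}$ evaluations when $K\to\infty$ and $K=o(n)$, and polynomially many up to $K=(1-\delta)n$.

## V. Behaviors on Random Models

Sections V-A and V-B prove Theorem 4, under its hypotheses and for large $n$. Note that
$$c(\alpha)=1+\frac{\log(1+\alpha)}{\log(1/\alpha)}$$
is bounded and has bounded derivative on $(0,1-\delta/2]$.

### A. Nonadaptive Upper Bound

We evaluate $f$ on whole subcubes, so that many linkage tests share the same evaluations.

Let $g=\lceil n/(k\log n)\rceil$, and fix $N=\lfloor n/g\rfloor$ disjoint groups of $g$ bits. The *trace* $\hat S$ of a support is the set of groups that it meets. Let $\beta$ be the probability that a random support meets a given group.

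If $g=1$, then $\beta=\alpha\ge1/\log n$. Otherwise, $1/\log n\le g\alpha\le2/\log n$ and $g\alpha/2\le\beta\le g\alpha$. In both cases,
$$\beta\ge\frac1{2\log n},\qquad\beta N\ge\frac k4,\qquad|\beta-\alpha|\le\frac2{\log n}.$$
Put $\theta=1/\log n$, $\beta_0=(1-\theta)\beta$, and $\beta_1=\beta(1+\theta)/(1-\theta)$.

*Lemma 7:* Almost always, $|\hat S_i|\ge\beta_0N$ and $|\hat S_i\cap\hat S_j|\le\beta_1|\hat S_i|$ for all $i\ne j$.

*Proof:* The two sizes have means $\beta N$ and $\beta^2N$. Each changes by at most 1 when one bit of a support is exchanged. Expose the bits one at a time. By Azuma's inequality, a deviation of $\theta\beta^2N\ge k/(8\log^2n)$ has probability $\exp(-\Omega(k/\log^4n))=o(m^{-2})$. □

Let $t=\lceil\log(2m)/\log(1/\beta_1)\rceil=O(\log n)$, and put
$$p_u=\binom ut\beta_0^t(1-\beta_0)^{u-t}.$$

*Lemma 8:* Some $u\in[t,3t+1]$ satisfies $2^u/p_u\le(4t+4)(1+1/\beta_0)^t$.

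*Proof:* Let $z=(1-\beta_0)/2$. The numbers $\omega_u=\binom utz^{u-t}(1-z)^{t+1}$, for $u\ge t$, form a negative binomial law. Under it, $u-t$ has mean $(t+1)z/(1-z)\le t+1$. By Markov's inequality, some $u\le3t+1$ has $\omega_u\ge1/(4t+4)$. For this $u$,
$$p_u2^{-u}=\omega_u\frac{(\beta_0/2)^t}{(1-z)^{t+1}}\ge\omega_u\Big(\frac{\beta_0}{1+\beta_0}\Big)^t. \qquad\square$$

With this $u$, the algorithm is as follows.

1. Draw $M=\lceil e(k+1)\ln(mn^2)\rceil$ *pools*, each containing every bit independently with probability $1/(k+1)$.
2. In each of $\lceil2\ln(mn)/p_u\rceil$ rounds, draw $u$ groups uniformly with replacement, and let $\mathcal U$ be the set of groups drawn. Evaluate $f(1_{P\cup\bigcup\mathcal J})$ for every $\mathcal J\subseteq\mathcal U$, with $P$ empty or a pool.
3. For each round and each nonempty $\mathcal B\subseteq\mathcal U$ with $\mathfrak L(\mathcal B,\emptyset)\ne0$, remove from $[n]$ all pools $P$ with $\mathfrak L(\mathcal B,P)=\mathfrak L(\mathcal B,\emptyset)$. Output the remaining set if it has exactly $k$ bits.

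*Correctness.* By Lemma 1, the remaining set contains $\operatorname{cl}(\mathcal B)$, which contains a support. Hence every output is a support.

For $v\notin S_i$, a pool contains $v$ and misses $S_i$ with probability at least $1/(e(k+1))$. With probability at least $1-1/n$, every such pair $(i,v)$ has such a pool. Then $S_i$ is output whenever some $\mathcal B$ has closure $S_i$.

Fix supports satisfying Lemma 7. In one round, at least $t$ draws fall in $\hat S_i$ with probability at least $p_u$. The first $t$ of them are independent and uniform in $\hat S_i$, so they all lie in some other trace with probability at most $m\beta_1^t\le1/2$. If they do not, their closure is $S_i$. A union bound shows that every support is obtained in some round with probability at least $1-1/n$.

*Cost.* The number of evaluations is $O(k\log^2n\cdot2^u/p_u)$. Since $\beta_1/\beta_0=1+O(1/\log n)$ and $|\beta_1-\alpha|=O(1/\log n)$,
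$$(1+1/\beta_0)^t=O\big((1+1/\beta_1)^t\big)=O\big(\beta_1^{-1}m^{c(\beta_1)}\big)=O\big(m^{c(\alpha)}\log n\big).$$
By Lemma 8, $Q_{\rm na}=O(km^{c(\alpha)}\log^4n)$. The running time is polynomial because $u=O(\log n)$. □

### B. Nonadaptive Lower Bound

Inequality (2) charges one dimension for each pivot. We now show that a pivot also forces many of its subsets to be pivots over smaller random families of supports. This gains the missing factor $(1+\alpha)^{t^*}$.

We may assume $q\le km^{c(\alpha)}=n^{O(1)}$. Fix the coins of the algorithm. Its list $X$ is then fixed and independent of the supports. Write $t=t^*=O(\log n)$ and $W=V(S_1)+\dots+V(S_{m-1})$.

For a fixed $k$-set $S$, call $T\subseteq S$ *likely* if it is a pivot of $S$ over $W$ with probability at least $1/(nq)$. Let $Z^*(S)$ be the union of the likely sets. By Fact 2, every likely set has more than $t$ bits. By Lemma 2 c), at most $q$ sets can ever be pivots of $S$. Hence $Z_m\subseteq Z^*(S_m)$ except with probability $1/n$, and
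$$\mathrm E|Z_m|\le\mathrm E|Z^*(S_m)|+1. \tag{3}$$

Let $R_1,R_2,\dots$ be independent uniform $(k-t)$-subsets of $[n]$, and set
$$U_h=V(R_1)+\dots+V(R_h),\qquad\ell=\lceil\log(4nq)\rceil,\qquad h_j=\Big\lfloor\frac{m\alpha^j}{8\ell}\Big\rfloor .$$

*Lemma 9:* Let $T$ be likely, and let $B\subseteq T$ have $j\le t$ bits. Then $T\setminus B$ is a pivot of $S$ over $U_{h_j}$ with probability at least $1/2$.

*Proof:* By Fact 2, at least $\ell h_j$ of $S_1,\dots,S_{m-1}$ contain $B$, except with probability at most $1/(4nq)$. Condition on which of them do. These supports are independent and uniform among the $k$-sets containing $B$.

Each can be generated by drawing a uniform $(k-t)$-set $R\subseteq[n]$ and completing $R\cup B$ at random to a $k$-set. The result has the correct law, because it is invariant under the permutations that fix $B$.

Split $\ell h_j$ of these supports into $\ell$ batches of size $h_j$. Their sets $R$ give $\ell$ independent copies of $U_{h_j}$. If $T$ is a pivot over $W$, then by Lemma 2 b), $T\setminus B$ is a pivot over every copy. If the lemma failed, $T$ would therefore be a pivot with probability at most $2^{-\ell}+1/(4nq)<1/(nq)$, a contradiction. □

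Let $\mathcal A_j(S)$ be the family of sets that are pivots of $S$ over $U_{h_j}$ with probability at least $1/2$. For $v\in Z^*(S)$, take a likely $T\ni v$ and apply Lemma 9 to all $j$-subsets of $T\setminus\{v\}$. This puts $v$ in at least $\binom tj$ members of $\mathcal A_j(S)$. Each member has at most $\log q$ bits, so
$$|Z^*(S)|\binom tj\le|\mathcal A_j(S)|\log q. \tag{4}$$

Now let $S$ be uniform and let $R$ be a uniform $(k-t)$-subset of $S$, both independent of $U_{h_j}$. A member of $\mathcal A_j(S)$ lies in $R$ with probability at least $1-t\log q/k\ge1/2$. It is therefore a pivot of $R$ over $U_{h_j}$ with probability at least $1/4$. Since $R$ is itself a uniform $(k-t)$-subset of $[n]$, Lemma 2 a) gives
$$\tfrac14\mathrm E|\mathcal A_j(S)|\le\mathrm E[\dim U_{h_j+1}-\dim U_{h_j}]\le\frac q{h_j+1}\le\frac{8\ell q}{m\alpha^j}. \tag{5}$$
The middle inequality holds because the expected increments of $\dim U_h$ are nonincreasing in $h$ and sum to at most $q$.

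Combine (4) and (5), multiply by $\alpha^j$, and sum over $0\le j\le t$:
$$(1+\alpha)^t\,\mathrm E|Z^*(S)|\le\frac{32(t+1)\ell\,q\log q}{m}.$$
This holds for every choice of the coins. With (3) and Lemma 4, it gives $q=\Omega(km(1+\alpha)^t/\log^3n)$. Finally, the maximality of $t$ yields
$$(1+\alpha)^{t+1}=\big(\alpha^{-(t+1)}\big)^{c(\alpha)-1}\ge(m/\log^4n)^{c(\alpha)-1}.$$
Hence $q=\tilde\Omega(km^{c(\alpha)})$, and Theorem 4 is proved. □

### C. Adaptive Algorithms

*Proof of Theorem 3:* Lemma 5 gives $Q=\tilde\Omega(km)$. If $\alpha\to1$, then $t^*/\log n\to\infty$, and Lemma 5 gives a superpolynomial bound.

For $k\ge\log^6n$, the upper bounds follow from Theorem 4, since $c(\alpha)=1+O(\alpha)$ for $\alpha\le1/2$. For smaller $k$, Fact 1 allows us to apply Theorem 2 with $\gamma=O(1/k)=o(1)$. A majority vote over three runs absorbs the $o(1)$ probability that Fact 1 fails. □

## VI. Remarks on Walsh Coefficients, Real Variables, and Precision

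Even when the supports are known, the functions with these supports form a space of dimension at least $2^k$. On any list of fewer than $2^k$ strings, the evaluation map has a nonzero kernel. By Fubini's theorem, an algorithm with fewer evaluations finds the Walsh coefficients only for a set of functions of measure zero. Thus the agreement between the two problems, observed in [1] for constant $k$, fails by an exponential factor for large $k$.

The definition of the linkage graph by additive expressions also makes sense for real variables. For analytic functions, the algorithm can create genericity by itself.

*Proposition 1:* Let $F$ be real-analytic on a bounded open box in $\mathbb R^n$. Draw $y^0,y^1$ independently and uniformly from the box, and put $f(x)=F(y_1^{x_1},\dots,y_n^{x_n})$. With probability one, $f$ is generic and $G_f=G_F$.

*Proof:* The coefficient $a_H=\sum_{A\subseteq H}(-1)^{|H\setminus A|}f(1_A)$ is an analytic function of $(y^0,y^1)$. Let $H\ne\emptyset$. If $H$ is not a hyperedge of $G_F$, then $F$ is a sum of functions that each omit a variable of $H$, and so $a_H\equiv0$. Conversely, if $a_H\equiv0$, then fixing $y^1$ and solving for the term $A=\emptyset$ writes $F(y^0)$ as such a sum.

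The functions $a_H$ of the hyperedges are linearly independent. Suppose that a nontrivial combination vanishes, and take an inclusion-minimal $H$ occurring in it. Setting $y^1_v=y^0_v$ for all $v\notin H$ leaves $a_H$ unchanged and annihilates the other terms, a contradiction.

Each of the finitely many nontrivial $\{-1,0,1\}$-combinations is therefore a nonzero analytic function. It vanishes with probability zero. □

Consequently, all our upper bounds hold for every analytic function whose linkage graph has the stated form.

Exact arithmetic is not essential either. Suppose that every table entry has been perturbed by an independent Gaussian of standard deviation $\sigma$, and that each answer carries an arbitrary error of at most $\tau$. Each of our algorithms, with $q$ evaluations, makes at most $q$ zero tests on signed sums of at most $q$ answers. Declare a sum to be zero when its absolute value is at most $q\tau$.

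A sum that is not identically zero is a nonzero integer combination of table entries. It is thus Gaussian with standard deviation at least $\sigma$, and it is misjudged with probability at most $2q\tau/\sigma$. In a correct run, the tests depend only on the supports and the coins. The error probability therefore grows by at most $2q^2\tau/\sigma$, so $O(\log(q/\sigma))$ binary places suffice for $\sigma\le1$.

## VII. Discussion and Future Work

For almost all fitness values, the cost of linkage discovery is governed by how the supports overlap and how their orders differ. The order itself enters only linearly. Finding the supports does not, of course, make a subfunction of high order easy to optimize.

Three gaps remain.

- For $k=\alpha n$ with $\alpha$ constant, the exponent $c(\alpha)$ is proved optimal only for nonadaptive algorithms. For adaptive ones, Lemma 5 gives $\max\{1,1/\log(1/\alpha)\}$. At $\alpha=1/2$, the exponent lies between 1 and $\log3$.
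- In the arbitrary case with equal orders, the exponents in Theorems 1 and 2 differ by at most 1.
- The lower bounds use binary queries and coefficients of widely different magnitudes. They are not claimed for real-valued queries, or for the identically distributed tables of NK landscapes, where statistical tests might do better.

## Appendix

*Proof of Theorem 1 b):* Let $r$ be a large multiple of 4, and let $p\in[2^r,2^{r+1}]$ be prime. Take $n=2rp$ bits, arranged in pairs $\{y_{l,s},y'_{l,s}\}$ with $l\in[r]$ and $s\in\mathbb F_p$. Block $l$ consists of the pairs with first index $l$.

A random *large set* contains $r/4$ uniformly chosen blocks in full, and one random bit from every other pair. It has $5rp/4$ bits. Draw $8^rr^2$ large sets independently.

For each of the $K=p^{r/4}$ polynomials $\varphi$ over $\mathbb F_p$ of degree less than $r/4$, put
$$Y_\varphi=\{y_{l,\varphi(l)}:l\in[r]\},\qquad Y'_\varphi=\{y'_{l,\varphi(l)}:l\in[r]\},\qquad T_\varphi=Y_\varphi\cup Y'_\varphi .$$
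The following two properties hold almost always.

1. For all $\varphi\ne\psi$, some large set contains $Y_\varphi\cup Y'_\psi$. The two polynomials agree at fewer than $r/4$ points, so one large set does so with probability at least $2^{-r}4^{-r}$. The total failure probability is at most $K^2e^{-r^2}=o(1)$.
2. Any two large sets share at most $9/10$ of their bits. At least $rp/2$ pairs lie outside the full blocks of both. The two sets differ on at least $rp/8$ of these pairs, except with probability $e^{-rp/32}$.

Fix large sets with both properties. Each contains exactly $5/8$ of the bits of $T_\varphi$. Let $\mathbf S_\varphi$ consist of the large sets followed by $T_\varphi$. It has at most $n^3$ members and satisfies the overlap condition with $\gamma=9/10$. Let $\mathbf S'$ consist of the large sets followed by the empty set.

Fix a list $X$ of $q$ strings, and let $W$ be the sum of the spaces $V(S)$ over the large sets. Let $\Phi(X)$ be the set of $\varphi$ for which $T_\varphi$ has a pivot $A_\varphi$ over $W$. Choose a linear functional $\mu$ on $\mathbb R^q$ that vanishes on $W$ and on none of the finitely many $\chi_{A_\varphi}$. Consider the matrix
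$$\Big(\mu\big(\chi_{A_\varphi\cap Y_\varphi}\cdot\chi_{A_\psi\cap Y'_\psi}\big)\Big)_{\varphi,\psi\in\Phi(X)},$$
where the product is entrywise. Its rank is at most $q$. Its diagonal entries are nonzero, and its other entries vanish by property 1. Hence $|\Phi(X)|\le q$.

Now choose $\varphi$ uniformly. A run on $D_\eta(\mathbf S')$ is independent of $\varphi$. With probability at least $1-(q+1)/K$, its list satisfies $\varphi\notin\Phi(X)$ and its output is not the graph of $\mathbf S_\varphi$. By Lemma 3, the same holds for a run on $D_\eta(\mathbf S_\varphi)$, up to an error that vanishes with $\eta$. Success probability $2/3$ therefore requires $q+1\ge2K/3=2^{\Omega(r^2)}=n^{\Omega(\log n)}$. □
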